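# Invariance principles in total variation down to the Erdős–Rényi scale

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $x_1,\dots,x_n$ be independent vectors of a Hilbert space with a common unknown law. Assume that $\|x_i\|^2\le K$, where $K\ge1$, and that the covariance is at most the identity. For $0<\varepsilon\le 1$ we construct a randomized estimator of the mean $\mu$ whose law is within $Cn\exp(-c\varepsilon^3n/K)$ of $N(\mu,(1+\varepsilon)I/n)$ in total variation, whatever the dimension. The construction can be reversed for linear families of densities uniformly close to a known one. We deduce a sharp result for $k$ cells with probabilities $p_j\ge\beta/k$, where $\beta\in]0,1[$ is fixed. The multinomial experiment and the Gaussian experiment $N(2\sqrt p,I/n)$ simulate each other, with vanishing error and $o(n)$ additional observations, if and only if $n/(k\log n)\to\infty$. For histograms this is the bandwidth condition $nh^d/\log n\to\infty$ of Rio's local invariance principle. Under the same condition, and for kernels of convolution type, a randomized kernel estimator of any bounded density is a Gaussian field up to a vanishing error in total variation.

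*Mathematics Subject Classification:* 60F17, 62B15, 62G07

## 1 Introduction and results

Estimators are allowed to use auxiliary randomness. The letters $C$ and $c$ denote positive absolute constants, whose values may change from line to line.

*Definitions and notations.* Let $H$ be a separable real Hilbert space, identified with $\mathbb R^k$ or $\ell^2$. We write $v\otimes v$ for the operator $u\mapsto\langle u,v\rangle v$, and $\preceq$ for the order of self-adjoint operators. For $m\in H$ and a bounded operator $A\succeq0$, let $N(m,A)$ be the Gaussian law on $\mathbb R^k$ or $\mathbb R^{\mathbb N}$ with mean $m$ and covariance $A$. Thus $N(m,I/n)$ is the white noise model with signal $m$. Under these laws $\langle u,y\rangle$ is defined, for $u\in H$, as the almost sure limit of its partial sums along a subsequence depending only on $u$.

For finite measures we set
$$d_{TV}(P,Q)=\sup_{0\le g\le1}\Big|\int g\,dP-\int g\,dQ\Big|.$$
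For experiments $\mathscr E=(P_\theta)$ and $\mathscr F=(Q_\theta)$, the deficiency is
$$\delta(\mathscr E,\mathscr F)=\inf_{\mathbb K}\sup_\theta d_{TV}(\mathbb KP_\theta,Q_\theta),$$
where $\mathbb K$ ranges over Markov kernels. For any loss with values in $[0,1]$, a risk attainable in $\mathscr F$ is attainable in $\mathscr E$ up to this amount (Le Cam 1986).

Rio (1994) used the construction of Komlós et al. (1975) to couple a kernel estimator of a positive Hölder density on $[0,1]^d$ with a Gaussian field. His error is negligible at the scale of the maximal deviation when the bandwidth satisfies
$$nh^d/\log n\to\infty. \tag{1.1}$$
He observed that this is where the law of Erdős and Rényi (1970) ceases to separate empirical and Gaussian increments. To transfer the limit law of the maximal deviation he needed $nh^d/(\log n)^{2d}\to\infty$.

Such a coupling depends on the unknown density, and it transfers only statistics that are stable under small perturbations. We ask whether (1.1) suffices for a Gaussian approximation that is computed from the data and transfers every statistic.

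The published approximations are of three kinds. Couplings in a norm have been refined by Zhai (2018), Eldan et al. (2020), Cattaneo and Yu (2024) and Cattaneo et al. (2026). Central limit theorems over rectangles allow very large dimensions (Chernozhukov et al. 2026), but richer classes of sets cost powers of the dimension. For isotropic vectors of length $O(\sqrt k)$ in $\mathbb R^k$, the bound of Bentkus (2003) over convex sets is $k^{7/4}/\sqrt n$.

The third kind, approximation of experiments, transfers every procedure (Nussbaum 1996; Brown et al. 2004). For $k$ cells of comparable probabilities, Carter (2002) bounded the deficiencies between the multinomial and Gaussian experiments by $O(k\log k/\sqrt n)$. The barrier $k\approx\sqrt n$ corresponds to the smoothness index $1/2$ in Nussbaum's theorem, which cannot be lowered (Brown and Zhang 1998; Ray and Schmidt-Hieber 2018). By contrast, (1.1) with $k=h^{-d}$ allows every $k=o(n/\log n)$. We cover this whole range at the price of a factor $1+o(1)$ in the sample size.

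*Statement of results.* The main result requires no smoothness, no nondegeneracy and no knowledge of higher moments.

**Theorem 1.1** *Let $K\ge1$ and $0<\varepsilon\le1$. Let $x_1,\dots,x_n$ be iid in $H$, with $\|x_1\|^2\le K$, mean $\mu$ and second moment $M=\mathbb E(x_1\otimes x_1)$. There are randomized estimators $Y$ and $Y'$, defined from $n$, $K$, $\varepsilon$ and the observations only, with the following properties.*

(a) *If the covariance of $x_1$ is $\preceq I$, then*
$$d_{TV}\Big(\mathscr L(Y),\,N\big(\mu,\tfrac{1+\varepsilon}{n}I\big)\Big)\le Cn\exp(-c\varepsilon^3n/K).$$

(b) *If $M\preceq I$, then*
$$d_{TV}\Big(\mathscr L(Y'),\,N\big(\mu,\tfrac{1+\varepsilon}{n}(M+\varepsilon I)\big)\Big)\le Cn\exp(-c\varepsilon^3n/K).$$

*Remarks.* For isotropic vectors of length $O(\sqrt k)$ in $\mathbb R^k$, both $\varepsilon$ and the error can tend to zero as soon as $k\log n=o(n)$. Every test, confidence set or estimator designed for the Gaussian sequence model can then be applied to $Y$ with its Gaussian distribution theory. The Gaussian law in (a) has the covariance of the sample mean, up to the factor $1+\varepsilon$. The estimators are essentially randomly weighted means plus a data-dependent Gaussian term. Nothing is asserted about the sample mean itself.

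Boundedness can be relaxed. If we assume only $M\preceq I$, then replacing $x_i$ by $x_i\mathbb 1(\|x_i\|^2\le K)$ moves the mean by at most $\mathbb P(\|x_1\|^2>K)^{1/2}$, by the Cauchy–Schwarz inequality. Hence (a) holds with the additional error $(n\mathbb P(\|x_1\|^2>K))^{1/2}$.

The second result produces a whole sample from a Gaussian observation.

**Theorem 1.2** *Let $K\ge1$ and $0<\varepsilon\le1$. Let $P_0$ be a law on a Polish space, and let $\varphi$ be a measurable $H$-valued map with*
$$\|\varphi\|^2\le K,\qquad \int\varphi\,dP_0=0,\qquad \int\varphi\otimes\varphi\,dP_0\preceq I.$$
*Set $P_\theta=(1+\langle\theta,\varphi\rangle)P_0$. There is a Markov kernel $\mathbb K$ such that*
$$d_{TV}\Big(\mathbb K\,N\big(\theta,\tfrac{1}{(1+\varepsilon)n}I\big),\,P_\theta^{\otimes n}\Big)\le Cn\exp(-c\varepsilon^3n/K)$$
*for every $\theta\in H$ with $\sup_x|\langle\theta,\varphi(x)\rangle|\le c_0\varepsilon$. Here $c_0\in]0,1]$ is an absolute constant.*

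**Corollary 1.1** *For each $n$, let $\varphi=(\varphi_1,\dots,\varphi_k)$ be a centered orthonormal system of $L^2(P_0)$, and let $K=\sup_x\sum_j\varphi_j^2(x)$. Restrict $\theta\in\mathbb R^k$ by $\sup_x|\langle\theta,\varphi(x)\rangle|\le\eta_n$. If $\eta_n\to0$ and $K\log n=o(n)$, there is a sequence $n'\sim n$ such that*
$$\delta\big((P_\theta^{\otimes n'}),(N(\theta,I/n))\big)\to0\quad\text{and}\quad\delta\big((N(\theta,I/n')),(P_\theta^{\otimes n})\big)\to0 .$$

For histograms the restriction to a neighbourhood can be removed, and the condition is necessary. Fix $\beta\in]0,1[$ and let $\Theta_k$ be the set of probability vectors $p\in\mathbb R^k$ with all $p_j\ge\beta/k$. Let $\mathscr M_n$ be the experiment of $n$ independent draws from $p\in\Theta_k$. Let $\mathscr G_n$ be the experiment $N(2\sqrt p,I/n)$, where the root is taken coordinatewise.

**Theorem 1.3** *For $0<\varepsilon\le1$ and $n'=\lceil(1+\varepsilon)n\rceil$,*
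$$\delta(\mathscr M_{n'},\mathscr G_n)+\delta(\mathscr G_{n'},\mathscr M_n)\le Cn\exp(-c\varepsilon^3\beta n/k). \tag{1.2}$$
*For any sequence $k=k_n$, with all experiments indexed by $\Theta_{k_n}$, the following are equivalent:*

(i) $n/(k\log n)\to\infty$;

(ii) $\delta(\mathscr M_{n'},\mathscr G_n)\to0$ *for some sequence $n'\sim n$;*

(iii) $\delta(\mathscr G_{n'},\mathscr M_n)\to0$ *for some sequence $n'\sim n$.*

*Remarks.* The proof of necessity uses only the largest and the smallest of a family of counts. So, once $o(n)$ observations are conceded, the Erdős–Rényi law is the only obstruction to the Gaussian approximation of these experiments. The same example shows that the condition $K\log n=o(n)$ cannot be weakened in Theorem 1.1(a) or in Corollary 1.1. We make no claim about the optimality of the power $\varepsilon^3$.

We turn to kernel estimators on $\mathbb R^d$. Let $\Psi=\Psi_1*\Psi_2$, where both factors are Lipschitz, compactly supported and of integral one, and $\Psi_1\ge0$. The factor $\Psi_2$ may change sign, so kernels of any order are available. Write $\Psi_h=h^{-d}\Psi(\cdot/h)$, and likewise $\Psi_{i,h}$. Fix $b\ge1$. For a measurable function $w$ with $0\le w\le b$, let $\Gamma_w$ be the continuous centered Gaussian field with covariance
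$$\frac{1+\varepsilon}{n}\int\Big[\Psi_h(x-z)\Psi_h(y-z)\,w(z)+\varepsilon b\,\Psi_{2,h}(x-z)\Psi_{2,h}(y-z)\Big]dz. \tag{1.3}$$
For $\varepsilon=0$ and $w=f$, this is the usual Gaussian approximation of the deviation of the Parzen–Rosenblatt estimator from its mean $\Psi_h*f$.

**Theorem 1.4** *Let $0<h\le1$ and $0<\varepsilon\le1$, and consider $n$ observations with density $f$. There is $c_1>0$, depending only on $\Psi_1$, for which the following holds.*

(a) *There is a randomized estimator $\tilde f_n$ with continuous paths such that, for every density $f\le b$,*
$$d_{TV}\big(\mathscr L(\tilde f_n-\Psi_h*f),\mathscr L(\Gamma_f)\big)\le Cn\exp(-c_1\varepsilon^3nh^d).$$

(b) *Given a measurable function $f_0$ with $0\le f_0\le b$, there is such an estimator for which, for every density $f\le f_0$,*
$$d_{TV}\big(\mathscr L(\tilde f_n-\Psi_h*f),\mathscr L(\Gamma_{f_0})\big)\le Cn\exp(-c_1\varepsilon^4nh^d).$$

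*Remarks.* Under (1.1) we can let $\varepsilon\to0$ while both errors decrease faster than any power of $n$. The density need not be continuous or positive. In (b) the Gaussian law is known, so a confidence band for $\Psi_h*f$ calibrated on $\Gamma_{f_0}$ has its nominal level up to the stated error. The theorem concerns a modified estimator, and does not weaken the conditions for limit laws of the Parzen–Rosenblatt estimator itself.

Several ingredients of the proof are familiar. Completing a random variance to a constant by a Gaussian term is a device of martingale limit theory (Bolthausen 1982). Weights with prescribed moments occur in the wild bootstrap (Mammen 1993). Randomized passages to Gaussian models are used in average-case reductions (Brennan et al. 2018; Lou et al. 2024), where the variance is typically inflated by a logarithmic factor. Here the weights and the subtracted variances are drawn jointly, so that all cumulants of order three and more cancel at the cost of a factor $1+\varepsilon$.

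Section 2 contains the basic inequality. Theorems 1.1 and 1.2 are derived in Sect. 3, and Theorems 1.3 and 1.4 in Sect. 4.

## 2 Gaussian completion of weighted sums

*Definition.* A random pair $(\xi,a)$ in $\mathbb R\times[0,\infty[$ is *$\kappa$-regular with symbol $\psi$* if
$$\mathbb E\exp(\kappa|\xi|+\kappa^2a)\le4\qquad\text{and}\qquad\mathbb E\exp(w\xi-w^2a/2)=\psi(w)\quad\text{for complex }|w|\le\kappa/2 .$$

Let $(v,\xi,a)$ be a random element of $H\times\mathbb R\times[0,\infty[$, and let $(v_j,\xi_j,a_j)$ be independent copies of it. Let $\nu$ be an independent Poisson variable with mean $t$. Set
$$S=\sum_{j\le\nu}\xi_jv_j,\qquad B=\sum_{j\le\nu}a_j\,v_j\otimes v_j. \tag{2.1}$$
We shall add to $S$ a Gaussian vector with covariance $RI-B$. Formally, the log-Laplace transform of the result at $u$ is $R\|u\|^2/2+t\,\mathbb E(\psi(\langle u,v\rangle)-1)$, which is quadratic if $\psi$ is. However, $RI-B$ may fail to be nonnegative, and the symbol is prescribed only near zero. The next theorem shows that these defects cost little.

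**Theorem 2.1** *Let $K,\kappa,\rho,\varepsilon>0$, $\gamma\ge0$ and $t\ge1$. Assume that $\|v\|^2\le K$ and that*

(A) *given $v$, the pair $(\xi,a)$ is $\kappa$-regular with symbol $1+\alpha(v)w+\gamma w^2/2$;*

(B) $\mathbb E\big[(e^{\kappa^2a}-1)\,v\otimes v\big]\preceq\kappa^2\rho I$.

*Put $\bar v=\mathbb E(\alpha(v)v)$, $M=\mathbb E(v\otimes v)$, $R=t(\rho+2\varepsilon)$ and $G=\{B\preceq t(\rho+\varepsilon)I\}$. Then*
$$d_{TV}\Big(\mathbb E\big[\mathbb 1_G\,N(S,RI-B)\big],\;N(t\bar v,RI+t\gamma M)\Big)\le Ct\exp\Big(-\frac{\kappa^2\varepsilon t}{20K}\Big).$$

We need three lemmas, which are proved in the Appendix. The first supplies the weights to which Theorem 2.1 will be applied.

**Lemma 2.1** *Let $\psi$ be holomorphic near $0$ and real on the real axis. Assume that $\psi(0)=1$ and $a_0:=\psi'(0)^2-\psi''(0)\ge0$. There is $c_\psi\in]0,1]$ with the following property. For each $\varepsilon\in]0,1]$ there is a pair $(\xi,a)$, with $a\ge0$, such that for $0<\kappa\le c_\psi\varepsilon$,*

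(i) $\mathbb E\exp(w\xi-w^2a/2)=\psi(w)$ *for complex $|w|\le\kappa$;*

(ii) $\mathbb E\exp(2\kappa|\xi|+2\kappa^2a)\le2$;

(iii) $\mathbb E\big[e^{\kappa|\xi|}(e^{\kappa^2a}-1)\big]\le\kappa^2(a_0+\varepsilon)$.

By (i) and (iii), $\mathbb E\xi=\psi'(0)$ and $\operatorname{Var}\xi=\mathbb Ea-a_0\le\varepsilon$. The weights are thus nearly constant.

The second lemma turns an identity of symbols into an estimate in $L^1(\mathbb R)$. Let $\phi_T$ be the density of $N(0,T)$.

**Lemma 2.2** *Let $(\xi,a)$ be $\kappa$-regular with symbol $1+\alpha w+\gamma w^2/2$. Let $\kappa^2T\ge1$ and $D=\{\kappa|\xi|+\kappa^2a\le\kappa^2T/2\}$. Then*
$$\Big\|\mathbb E\big[\mathbb 1_D\,\phi_{T-a}(\cdot-\xi)\big]-\Big(\phi_T-\alpha\phi_T'+\frac\gamma2\phi_T''\Big)\Big\|_1\le Ce^{-\kappa^2T/20}.$$

**Lemma 2.3** *Under the assumptions of Theorem 2.1, let $T=\varepsilon t/K$. If $\kappa^2T\ge1$, then $\mathbb P(G^c)\le6te^{-\kappa^2T}$.*

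*Proof of Theorem 2.1.* Let $T=\varepsilon t/K$. We may assume $\kappa^2T\ge1$, since the bound is otherwise trivial. Let $D$ be as in Lemma 2.2. Markov's inequality gives $\mathbb P(D^c)\le4e^{-\kappa^2T/2}$.

Functions of finitely many coordinates are dense in $L^1$ of any finite measure on $\mathbb R^{\mathbb N}$. It therefore suffices to test against such a function $g$ with values in $[0,1]$. Put $F(m,A)=\int g\,dN(m,A)$. For $A\succeq\varepsilon tI/2$, this is a smooth function of finitely many entries of $(m,A)$, with bounded derivatives. Write $\partial_v$ for differentiation in $m$ along $v$. By the heat equation, the derivative in $A$ along $v\otimes v$ is $\frac12\partial_v^2F$.

*One summand.* Let $A\succeq\varepsilon tI$ and $\|v\|^2\le K$. Then $A\succeq T\,v\otimes v$, so
$$g_v(y)=F(m+yv,\,A-T\,v\otimes v)$$
is defined and takes values in $[0,1]$. For $a<T$,
$$F(m+\xi v,A-a\,v\otimes v)=\int g_v(y)\,\phi_{T-a}(y-\xi)\,dy .$$
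In particular $\partial_v^pF(m,A)=(-1)^p\int g_v\,\phi_T^{(p)}$. Apply Lemma 2.2 conditionally on $v$, and use the bound on $\mathbb P(D^c)$. This shows that
$$\mathscr AF(m,A):=\mathbb E\Big[\mathbb 1_D\big(F(m+\xi v,A-a\,v\otimes v)-F(m,A)\big)-\alpha(v)\partial_vF(m,A)-\frac\gamma2\partial_v^2F(m,A)\Big]$$
satisfies
$$|\mathscr AF(m,A)|\le Ce^{-\kappa^2T/20}\qquad\text{whenever }A\succeq\varepsilon tI. \tag{2.2}$$

*Interpolation.* Let the triples arrive at the times of a Poisson process of rate one on $[0,t]$. Let $S_s$ and $B_s$ be the sums (2.1) restricted to the triples that arrive by time $s$ and satisfy the inequality defining $D$. Put
$$m_s=S_s+(t-s)\bar v,\qquad A_s=RI-B_s+(t-s)\gamma M .$$
Let $\tau$ be the first time at which $B_s\preceq t(\rho+\varepsilon)I$ fails, with $\tau=\infty$ if there is none. Before $\tau$ we have $A_s\succeq\varepsilon tI$. At time $\tau$ we still have $A_\tau\succeq\varepsilon tI/2$, because $a\le T/2$ on $D$. Dynkin's formula gives
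$$\mathbb EF(m_{t\wedge\tau},A_{t\wedge\tau})-F(t\bar v,RI+t\gamma M)=\mathbb E\int_0^{t\wedge\tau}\mathscr AF(m_s,A_s)\,ds .$$
By (2.2), the right side is at most $Cte^{-\kappa^2T/20}$ in absolute value.

Suppose that $G$ holds and that no triple has been discarded. Since $B_s$ is increasing, we then have $\tau>t$, and $F(m_{t\wedge\tau},A_{t\wedge\tau})=F(S,RI-B)$. The variables $F(m_{t\wedge\tau},A_{t\wedge\tau})$ and $\mathbb 1_GF(S,RI-B)$ both lie in $[0,1]$. Their expectations therefore differ by at most $\mathbb P(G^c)+t\,\mathbb P(D^c)$. Lemma 2.3 completes the proof. □

## 3 Invariance principles for empirical means

Two reductions will be used here and in Sect. 4. First, we may assume that $\varepsilon^3n/K$ exceeds a large absolute constant, since the bounds are otherwise trivial. Rounding sample sizes to integers is then harmless. Second, a statement with variance or sample-size factor $1+C\varepsilon$ implies the same statement with factor $1+\varepsilon$. Indeed, we may rescale $\varepsilon$, and then add independent white noise or discard observations.

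*Proof of Theorem 1.1.* Assume first that $M\preceq I$, and let $\gamma\in\{0,1\}$. Apply Lemma 2.1 to $\psi(w)=1+w+\gamma w^2/2$, for which $a_0=1-\gamma$, with $\varepsilon/3$ in place of $\varepsilon$. Take $\kappa=c_\psi\varepsilon/3$. Draw the pairs $(\xi_j,a_j)$ independently of the observations, and put $v_j=x_j$ and $t=n/(1+\varepsilon)$.

Conditions (A) and (B) hold with $\alpha=1$ and $\rho=1-\gamma+\varepsilon/3$. We use Theorem 2.1 with $\varepsilon/3$, so that $R=t(1-\gamma+\varepsilon)$. With $Z$ an independent $N(0,I)$ vector, define
$$Y_\gamma=\frac1t\Big(\sum_{j\le\nu}\xi_jx_j+\Big(RI-\sum_{j\le\nu}a_j\,x_j\otimes x_j\Big)^{1/2}Z\Big) \tag{3.1}$$
on $G\cap\{\nu\le n\}$, and $Y_\gamma=0$ elsewhere. Chernoff's bound gives $\mathbb P(\nu>n)\le e^{-c\varepsilon^2n}$. By Theorem 2.1 and Lemma 2.3, the law of $Y_\gamma$ is within $Cn\exp(-c\varepsilon^3n/K)$ of
$$N\Big(\mu,\frac{1+\varepsilon}{n}\big(\gamma M+(1-\gamma+\varepsilon)I\big)\Big).$$
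For $\gamma=1$ this is (b). For $\gamma=0$ it gives (a) under the stronger assumption $M\preceq I$.

Now assume only that the covariance is $\preceq I$, and take $\varepsilon\le1/4$. Let $\hat\mu$ be the mean of the first $n_0=\lceil\varepsilon n\rceil$ observations. We have $\mathbb E\|\hat\mu-\mu\|\le(K/n_0)^{1/2}\le\sqrt\varepsilon/2$. The bounded differences inequality gives
$$\mathbb P(\|\hat\mu-\mu\|^2>\varepsilon)\le\exp(-\varepsilon n_0/(8K)).$$
Condition on a value of $\hat\mu$ outside this event. The vectors $(x_j-\hat\mu)/\sqrt{1+\varepsilon}$, for $j>n_0$, have second moment $\preceq I$ and squared norm at most $4K$. Apply the case already proved to them, multiply by $\sqrt{1+\varepsilon}$, and add $\hat\mu$. This gives (a) with a factor $1+C\varepsilon$. □

For the converse we build an experiment that contains the sample and in which the completed sum is a sufficient statistic.

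*Proof of Theorem 1.2.* Take $(\xi,a)$ from Lemma 2.1 with $\psi(w)=1+w$, and let $\kappa=c_\psi\varepsilon$. Let $Q_0$ be the law of $(x,\xi,a)$, where $x$ has law $P_0$ and is independent of the pair. Write $v=\varphi(x)$ and $u=\langle\theta,v\rangle$, and suppose that $|u|\le\kappa/2$ everywhere. By Lemma 2.1(i),
$$Q_\theta=\exp(u\xi-u^2a/2)\,Q_0$$
is a probability under which $x$ has law $P_\theta$.

Let $t=(1+\varepsilon)n$ and $\rho=1+\varepsilon$. Let $\mathbb Q_\theta$ be the law of a list $\omega$ of $\nu$ independent triples with law $Q_\theta$, where $\nu$ is Poisson with mean $t$. Define $S$, $B$, $R$ and $G$ as in Sect. 2. Then
$$d\mathbb Q_\theta/d\mathbb Q_0=\exp\big(\langle\theta,S\rangle-\langle\theta,B\theta\rangle/2\big). \tag{3.2}$$

Consider the finite measures
$$\Lambda_0(d\omega,dy)=\mathbb 1_G\,\mathbb Q_0(d\omega)\,N(S,RI-B)(dy),\qquad \Lambda_\theta=e^{\langle\theta,y\rangle-R\|\theta\|^2/2}\,\Lambda_0 .$$
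Let $\mathbb K_0(y,d\omega)$ be the conditional law of $\omega$ given $y$ under $\Lambda_0$. The density of $\Lambda_\theta$ depends on $y$ only, so $\mathbb K_0$ is also the conditional law under $\Lambda_\theta$. Exponential tilting of a Gaussian law, together with (3.2), gives
$$\Lambda_\theta(d\omega,dy)=\mathbb 1_G\,\mathbb Q_\theta(d\omega)\,N(R\theta+S',RI-B)(dy), \tag{3.3}$$
where
$$S'=S-B\theta=\sum_{j\le\nu}(\xi_j-u_ja_j)v_j.$$

We apply Theorem 2.1 to the triple $(v,\xi-ua,a)$ under $Q_\theta$. The identity
$$e^{u\xi-u^2a/2}\,e^{w(\xi-ua)-w^2a/2}=e^{(u+w)\xi-(u+w)^2a/2} \tag{3.4}$$
shows that, given $v$, the symbol is $(1+u+w)/(1+u)$ for $|w|\le\kappa/2$. Moreover, by Lemma 2.1(ii),
$$\mathbb E_{Q_\theta}\big[e^{\kappa|\xi-ua|+\kappa^2a}\,\big|\,v\big]\le\frac1{1+u}\,\mathbb E_{Q_0}e^{\frac32(\kappa|\xi|+\kappa^2a)}\le4 .$$
Thus (A) holds with $\gamma=0$ and $\alpha(v)=1/(1+u)$, and $\bar v=\int\varphi\,dP_0=0$. Lemma 2.1(iii) gives (B), since
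$$\mathbb E_{Q_\theta}\big[(e^{\kappa^2a}-1)v\otimes v\big]\preceq\mathbb E_{Q_0}\big[e^{\kappa|\xi|}(e^{\kappa^2a}-1)v\otimes v\big]\preceq\kappa^2(1+\varepsilon)I .$$

Hence the $y$-marginal of (3.3) is within $\Delta=Cn\exp(-c\varepsilon^3n/K)$ of $N(R\theta,RI)$, and $\mathbb Q_\theta(G^c)\le\Delta$. The kernel $\mathbb K_0$ maps this marginal to $\mathbb 1_G\mathbb Q_\theta$. Therefore
$$d_{TV}\big(\mathbb K_0N(R\theta,RI),\mathbb Q_\theta\big)\le2\Delta .$$

Given an observation with law $N(\theta,I/R)$, multiply it by $R$, apply $\mathbb K_0$, and retain $x_1,\dots,x_n$. If $\nu<n$, which has probability at most $e^{-c\varepsilon^2n}$ under $\mathbb Q_\theta$, return a fixed sample. Since $R=(1+\varepsilon)(1+3\varepsilon)n$, the theorem follows by rescaling $\varepsilon$. □

*Proof of Corollary 1.1.* Under $P_\theta$, the vector $\varphi(x)$ has mean $\theta$ and second moment $\preceq(1+\eta_n)I$. Choose $\varepsilon_n\to0$ with $c_0\varepsilon_n\ge\eta_n$ and $\varepsilon_n^3n/(K\log n)\to\infty$. Apply Theorem 1.1(a) to $\varphi/\sqrt{1+\eta_n}$, and Theorem 1.2 to $\varphi$. □

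The same argument allows a nonlinear change of a Gaussian mean. We decrease $c_0$ if necessary.

**Lemma 3.1** *Let $s$ be one of the mutually inverse functions $\theta\mapsto2\sqrt{1+\theta}-2$ and $\theta\mapsto\theta+\theta^2/4$. Let $m\ge1$ and $0<\varepsilon\le1$. There is a Markov kernel which, for every $|\theta|\le c_0\varepsilon$, maps $N(\theta,1/((1+\varepsilon)m))$ to within $Cm\exp(-c\varepsilon^3m)$ of $N(s(\theta),1/m)$.*

*Proof.* Repeat the proof of Theorem 1.2 with $H=\mathbb R$, $K=1$, $v\equiv1$, and $x$ uniform on $\{-1,1\}$. Given $x$, draw $(\xi,a)$ from Lemma 2.1 with $\psi_x=1+xs$. This is allowed because $a_0=1-xs''(0)\in\{1/2,3/2\}$. Use the smaller of the two values of $\kappa$.

Under $Q_\theta$, the sign $x$ has mean $s(\theta)$. Since $v$ is constant, conditioning on it has no effect. By (3.4), the symbol of $(\xi-\theta a,a)$ is
$$\tfrac12\big(\psi_1(\theta+w)+\psi_{-1}(\theta+w)\big)=1.$$
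The exponential moment is bounded as before, so (A) holds with $\alpha=\gamma=0$. The two values of $a_0$ have average one, so (B) holds with $\rho=1+\varepsilon$.

The rest of the proof is unchanged. From $N(\theta,1/((1+C\varepsilon)m))$ it produces, within the stated error, $\lceil(1+\varepsilon)m\rceil$ independent signs with mean $s(\theta)$. Apply Theorem 1.1(a) to these signs and rescale $\varepsilon$. □

## 4 Histograms and kernel density estimators

*Proof of Theorem 1.3.* Put $K=k/\beta$ and $\eta=c_0\varepsilon/2$.

*Comparison near a known point.* Fix $q\in\Theta_k$, and consider those $p\in\Theta_k$ for which $u_j=p_j/q_j-1$ satisfies $\max_j|u_j|\le\eta$. Define $\varphi:\{1,\dots,k\}\to\mathbb R^k$ and $\theta\in\mathbb R^k$ by
$$\varphi_j(i)=q_j^{-1/2}\mathbb 1(i=j)-q_j^{1/2},\qquad\theta_j=q_j^{1/2}u_j .$$
Then $\|\varphi(i)\|^2=1/q_i-1\le K$ and $\langle\theta,\varphi(i)\rangle=u_i$. Under $q$, the map $\varphi$ is centered and has second moment $\preceq I$. Under $p$, it has mean $\theta$ and second moment $\preceq(1+\eta)I$.

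Let $\mathscr N_n$ be the experiment $N(\theta,I/n)$. By Theorems 1.1(a) and 1.2, the experiments $\mathscr M$ and $\mathscr N$ simulate each other on this neighbourhood. The cost is a factor $1+C\varepsilon$ in the sample size and an error $Cn\exp(-c\varepsilon^3n/K)$.

After known affine changes, $\mathscr N_n$ consists of independent variables $N(u_j,1/(nq_j))$. In the same way, $\mathscr G_n$ consists of independent variables $N(2\sqrt{1+u_j}-2,\,1/(nq_j))$. All these means are at most $2\eta=c_0\varepsilon$ in absolute value. Lemma 3.1, applied to each coordinate, compares $\mathscr N$ and $\mathscr G$ in both directions. Its total error is at most
$$\sum_jCnq_j\exp(-c\varepsilon^3nq_j)\le Cn\exp(-c\varepsilon^3n/K).$$

*Choice of the known point.* As in Nussbaum (1996), we use a preliminary estimator. Either experiment can be split into independent parts, one of which has sample size $\lceil\varepsilon n\rceil$. From this part compute $\hat p_j$, equal to the empirical frequency in $\mathscr M$ and to a quarter of the squared $j$th coordinate in $\mathscr G$. Chernoff's bound or the Gaussian tail bound gives
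$$\mathbb P\big(\max_j|\hat p_j/p_j-1|>\eta/4\big)\le2k\exp(-c\varepsilon\eta^2n/K).$$

Let $q$ be the first element of a fixed dense sequence of $\Theta_k$ such that $\max_j|\hat p_j/q_j-1|\le\eta/3$. If there is none, take the first element of the sequence. Outside the exceptional event such an element exists, and it satisfies $\max_j|p_j/q_j-1|\le\eta$. Apply the kernels attached to $q$ to the remaining data. This proves (1.2).

Under (i), we can choose $\varepsilon\to0$ with $\varepsilon^3n/(k\log n)\to\infty$. Thus (i) implies (ii) and (iii).

*Necessity.* Suppose that (i) fails, and pass to a subsequence on which $n/k=O(\log n)$. Let $r$ be the least integer for which $\lambda=rn/k\ge\log n$, and let $J=\lfloor n^{1/4}\rfloor$. Then $\lambda=O(\log n)$. On a further subsequence, $\lambda/\log J\to\ell\in[4,\infty[$.

Choose $J$ disjoint groups of $r$ cells, which is possible since $Jr/k=J\lambda/n\to0$. For $\sigma\in\{-1,1\}^J$, give each cell of group $j$ the probability $(1+\sigma_j/\lambda)/k$. Spread the remaining mass evenly over the other cells. For large $n$ these vectors lie in $\Theta_k$.

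Give $\sigma$ the uniform prior and consider two decision problems. In problem $\pm$ one selects an index $j$ and incurs the loss $\mathbb 1(\sigma_j\ne\pm1)$. Suppose that the groups are observed independently, and let $L_j$ be the log-likelihood ratio of $\sigma_j=1$ to $\sigma_j=-1$. The Bayes risk is then
$$\mathbb E\big(1+\exp\max_j(\pm L_j)\big)^{-1}. \tag{4.1}$$
We compute its limit for an arbitrary sample size $n'=z_nn$ with $z_n\to1$.

In $\mathscr G_{n'}$, the normalized sums over the groups and over the remaining cells are sufficient. The mean of the last sum varies with $\sigma$ by $O(J/\sqrt n)$, so it affects risks by $o(1)$. The other sums are independent, with laws $N(2\sqrt{z_n(\lambda+\sigma_j)},1)$. Hence $L_j=2\zeta(\sigma_j\zeta+Z_j)$, where $\zeta\sim\lambda^{-1/2}$ and the $Z_j$ are independent standard normal variables. For both signs,
$$\max_j(\pm L_j)\to2\sqrt{2/\ell}\quad\text{in probability}. \tag{4.2}$$

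In $\mathscr M_{n'}$ the group counts $N_j$ are sufficient. The distance between the binomial law $(n',\pi)$ and the Poisson law of the same mean is at most $\pi$. Apply this to the total count of the groups. Up to an error $J(\lambda+1)/n\to0$, the $N_j$ are then independent Poisson variables with means $z_n(\lambda+\sigma_j)$. For these variables,
$$L_j=N_j\log\frac{\lambda+1}{\lambda-1}-2z_n .$$

Let $\mathcal I(x)=x\log x-x+1$, and let $x_-<1<x_+$ be the roots of $\mathcal I(x)=1/\ell$. By Stirling's formula, $\mathbb P(N_j\ge x\lambda)$ for $x>1$, and $\mathbb P(N_j\le x\lambda)$ for $0<x<1$, are both $\exp(-\lambda(\mathcal I(x)+o(1)))$. Independence gives the Erdős–Rényi limits $\max_jN_j/\lambda\to x_+$ and $\min_jN_j/\lambda\to x_-$. Thus, in probability,
$$\max_jL_j\to2(x_+-1),\qquad\max_j(-L_j)\to2(1-x_-). \tag{4.3}$$

Since $\mathcal I''(x)=1/x$, we have
$$x_+-1>\sqrt{2/\ell}>1-x_- .$$
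By (4.1)–(4.3), the multinomial experiment has the strictly smaller limiting Bayes risk in problem $+$. The Gaussian experiment has the strictly smaller one in problem $-$. The limits do not depend on $(z_n)$, so both (iii) and (ii) fail. □

*Remark.* In this example $\max_i|kp_i-1|\to0$. If $\mathscr G$ is replaced by $\mathscr N$ with $q$ uniform, the normalized group sums have means $\sigma_j\sqrt{z_n/\lambda}$, and (4.2) is unchanged. This proves the assertion of Sect. 1 on the sharpness of Theorem 1.1(a) and Corollary 1.1.

*Proof of Theorem 1.4.* Let $H=L^2(\mathbb R^d)$, $\varphi(z)=\Psi_{1,h}(\cdot-z)$ and $e_x=\Psi_{2,h}(x-\cdot)$. Then $\langle\varphi(z),e_x\rangle=\Psi_h(x-z)$, and
$$\|\varphi\|^2\le K:=h^{-d}\max(1,\|\Psi_1\|_2^2).$$
For $0\le w\le b$, set $M_w=\int\varphi(z)\otimes\varphi(z)\,w(z)\,dz$. Since $\|\Psi_1\|_1=1$, Young's inequality gives $M_w\preceq bI$. The covariance (1.3) equals
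$$\frac{1+\varepsilon}{n}\big\langle(M_w+\varepsilon bI)e_x,e_y\big\rangle .$$

For (a), apply Theorem 1.1(b) to the vectors $\varphi(x_i)/\sqrt b$, and put $\tilde f_n(x)=\sqrt b\,\langle e_x,Y'\rangle$.

For (b), let $\Sigma=M_{f_0}+\varepsilon bI$. The vectors $\Sigma^{-1/2}\varphi(x_i)$ have squared norm at most $K/\varepsilon$. Their second moment is $\preceq I$, because $f\le f_0$. Apply Theorem 1.1(a) to them, and put $\tilde f_n(x)=\langle\Sigma^{1/2}e_x,Y\rangle$.

In both cases use these formulas for $x\in\mathbb Q^d$. Extend by continuity when possible, and set $\tilde f_n=0$ otherwise. This defines a measurable function of $Y'$ or $Y$. Under the Gaussian law of Theorem 1.1, the resulting field has mean $\Psi_h*f$ and covariance (1.3), with $w=f$ or $w=f_0$ respectively. It has a continuous extension by Kolmogorov's criterion, since $x\mapsto e_x$ is Lipschitz. Total variation does not increase under measurable maps, and the two bounds follow. □

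## Appendix: Proof of the lemmas of Sect. 2

### A. Proof of Lemma 2.1

Say that a pair *represents* a function if $\mathbb E\exp(w\xi-w^2a/2)$ equals that function for real $|w|<1$. Sums of independent pairs represent products, and mixtures represent convex combinations.

*Quadratic factors.* Let
$$q(a)=(2\pi a^3)^{-1/2}\exp(-(1-a)^2/(2a)),\qquad a>0.$$
This is the density of the time at which Brownian motion hits the line $1-a$. We use the classical integral
$$\int_0^\infty(2\pi a^3)^{-1/2}e^{-r^2/(2a)-z^2a/2}\,da=e^{-rz}/r,\qquad r,z>0.$$
Apply the operator $-r^{-1}\partial_r$ zero, one and two times, and take $r=1$, $z=1+w$. For $w>-1$ this gives
$$\int_0^\infty a^{-p}e^{w(1-a)-w^2a/2}q(a)\,da=\begin{cases}1,&p=0,\\ w+2,&p=1,\\ w^2+5w+7,&p=2.\end{cases} \tag{A.1}$$

Let $0\le b_1\le1/4$ and $0\le b_2\le1/8$. The function
$$q(a)\big[1+b_1(a^{-1}-2)+b_2(a^{-2}-5a^{-1}+3)\big]$$
is nonnegative, because the bracket is at least $1-2b_1-13b_2/4$. By (A.1) it is a probability density. If $a$ has this density, then $(1-a,a)$ represents $1+b_1w+b_2w^2$. Changing the sign of $\xi$ covers $-1/4\le b_1\le0$. Since $|\xi|\le1+a$, all these pairs satisfy $\mathbb Ee^{(|\xi|+a)/8}\le C_0$ for an absolute constant $C_0$.

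*Monomials.* The roots of $1\pm(w/8)^p$ have modulus $8$. This polynomial is therefore a product of at most $p$ real factors of the form $1\pm w/8$ or $1+b_1w+w^2/64$, with $|b_1|\le1/4$. So it is represented by a pair with $\mathbb Ee^{(|\xi|+a)/8}\le C_0^p$. By Jensen's inequality, there is an absolute constant $c_2\in]0,1/8]$ such that
$$\mathbb Ee^{c_2(|\xi|+a)}\le(3/2)^p. \tag{A.2}$$

*The general symbol.* Put $\alpha=\psi'(0)$. By the definition of $a_0$,
$$\chi(w):=\psi(w)e^{-\alpha w+a_0w^2/2}=1+\sum_{p\ge3}\chi_pw^p.$$
Choose $L\ge1$ such that $\psi$ is holomorphic for $|w|<1/L$ and $|\chi_p|\le L^p$ for all $p$.

Let $0<\tau\le1/2$ and $\pi_p=|\chi_p|(\tau/L)^p\le\tau^p$. For each $p\ge3$, with probability $\pi_p$, let $(\xi',a')$ be the above pair representing $1+\operatorname{sgn}(\chi_p)(w/8)^p$. Call $E$ the event that one of these choices is made. On its complement set $(\xi',a')=(0,0)$. By (A.2),
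$$\mathbb E\big[\mathbb 1_E\,e^{c_2(|\xi'|+a')}\big]\le\sum_{p\ge3}(3\tau/2)^p\le14\tau^3. \tag{A.3}$$

With $\lambda=8L/\tau$, define
$$\xi=\alpha+\lambda\xi',\qquad a=a_0+\lambda^2a',\qquad\kappa=\frac{c_2}{2\lambda}=\frac{c_2\tau}{16L}.$$
For real $|w|<1/\lambda$,
$$\mathbb Ee^{w\xi-w^2a/2}=e^{\alpha w-a_0w^2/2}\Big(1+\sum_{p\ge3}\pi_p\operatorname{sgn}(\chi_p)(Lw/\tau)^p\Big)=\psi(w).$$
From (A.3) we obtain
$$\mathbb Ee^{2\kappa|\xi|+2\kappa^2a}\le e^{2\kappa|\alpha|+2\kappa^2a_0}(1+14\tau^3).$$
This proves (ii) for small $\tau$. It also shows that $\mathbb Ee^{w\xi-w^2a/2}$ is holomorphic for $|w|<2\kappa$, which gives (i).

Finally, separating $E$ from its complement,
$$\mathbb E\big[e^{\kappa|\xi|}(e^{\kappa^2a}-1)\big]\le e^{\kappa|\alpha|}(e^{\kappa^2a_0}-1)+14\tau^3e^{\kappa|\alpha|+\kappa^2a_0}\le\kappa^2(a_0+C_\psi\tau),$$
where $C_\psi$ depends only on $\psi$. Taking $\tau$ to be a small multiple of $\varepsilon$ gives (iii), with $\kappa=c_\psi\varepsilon$. All three properties persist for smaller $\kappa$, since $(e^{\kappa^2a}-1)/\kappa^2$ is nondecreasing in $\kappa$. □

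### B. Proof of Lemma 2.2

Replacing $(\xi,a,T)$ by $(\kappa\xi,\kappa^2a,\kappa^2T)$ leaves the $L^1$ norm unchanged. We may therefore assume $\kappa=1$ and $T\ge1$. Then $\alpha=\mathbb E\xi$ and $\gamma=\mathbb E(\xi^2-a)$ are bounded by absolute constants.

Let $r$ be the function to be estimated, and $\psi$ the quadratic symbol. The Fourier transform of $r$ is
$$\hat r(\omega)=e^{-T\omega^2/2}\Big(\mathbb E\big[\mathbb 1_De^{i\omega\xi+\omega^2a/2}\big]-\psi(i\omega)\Big).$$
For $|\omega|\le1/2$, the identity defining the symbol gives
$$|\hat r(\omega)|\le\mathbb E\big[\mathbb 1_{D^c}e^{a/8}\big]\le4e^{-7T/16}.$$
For $|\omega|>1/2$, we use $a\le T/2$ on $D$ to get $|\hat r(\omega)|\le Ce^{-T\omega^2/4}$. Fourier inversion yields $\|r\|_\infty\le Ce^{-T/16}$.

On $D$ we also have $|\xi|\le T/2$ and $T-a\le T$. Gaussian tail bounds therefore give $\int_{|y|>T}|r|\le Ce^{-T/8}$. Hence
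$$\|r\|_1\le CTe^{-T/16}+Ce^{-T/8}\le Ce^{-T/20}.\qquad\square$$

### C. Proof of Lemma 2.3

We follow Ahlswede and Winter (2002), subtracting the identity so that the dimension does not enter. Let $X_j=(\kappa^2/K)\,a_j\,v_j\otimes v_j$ and $z=\kappa^2\rho/K$. By convexity of the exponential,
$$0\preceq e^{X_j}-I\preceq K^{-1}(e^{\kappa^2a_j}-1)\,v_j\otimes v_j.$$
Condition (B) gives $\mathbb E(e^{X_j}-I)\preceq zI$, and regularity gives $\mathbb E\operatorname{tr}(e^{X_j}-I)\le3$.

Let $X$ and $X'$ be self-adjoint and of finite rank. The Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$, applied on the span of their ranges, gives
$$\operatorname{tr}(e^{X+X'}-I)\le\operatorname{tr}(e^X-I)+\operatorname{tr}\big((e^X-I)(e^{X'}-I)\big)+\operatorname{tr}(e^{X'}-I).$$
By independence, $y_j=\mathbb E\operatorname{tr}(e^{X_1+\dots+X_j}-I)$ satisfies $y_j\le(1+z)y_{j-1}+3$. Hence $y_j\le3j(1+z)^{j-1}$. Averaging over the Poisson number of terms,
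$$\mathbb E\operatorname{tr}(e^{\kappa^2B/K}-I)\le3te^{zt}.$$
On $G^c$ this trace is at least $e^{zt+\kappa^2T}-1\ge\frac12e^{zt+\kappa^2T}$. Markov's inequality gives the result. □
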